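# Convexity of the domain as a constraint qualification for control gradient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a control from $H^1(\Omega)$ has to satisfy $\vec{\mathbf b}\cdot\nabla u=0$ for a constant direction $\vec{\mathbf b}$ in dimension $d\ge2$, then the constraint operator does not have a closed range in $L^2(\Omega)$, and the classical multiplier rules do not apply. This paper asks on which domains the Karush-Kuhn-Tucker conditions of the associated elliptic tracking problem are nevertheless necessary for optimality. For bounded Lipschitz domains, it is shown that they are necessary for all constant directions and all targets if and only if the domain is convex. On a convex domain, the $L^2$-norm of the multiplier is at most the width of the domain in direction $\vec{\mathbf b}$ times the $L^2$-norm of the adjoint state, and the optimal control belongs to $H^2(\Omega)$. On every nonconvex Lipschitz domain, there is a set of directions of positive measure for each of which, for an open and dense set of targets, no multiplier exists and the optimal control is not even in $H^2_{\rm loc}(\Omega)$.

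**Keywords:** Constraint qualifications, Control gradient constraints, Convex domains, Lagrange multipliers

**MSC:** 35J25, 49K20, 49N60, 52A20

## 1 Introduction

Multiplier rules for linear equality constraints in Banach spaces usually require the constraint operator to be surjective or to have a closed range, see Kurcyusz [1976], Zowe and Kurcyusz [1979]. Deng et al. [2018] introduced an elliptic control problem with the constraint $\vec{\mathbf b}\cdot\nabla u=\mathbf g$ on controls $u\in H^1(\Omega)$ and observed that both properties may fail. They gave a one-dimensional example, with a degenerate coefficient, in which the Karush-Kuhn-Tucker (KKT) conditions are violated at the minimizer. For their main model case, where $\vec{\mathbf b}$ is constant and $\mathbf g=0$, the validity of the KKT conditions remained undecided, and so did the boundedness of the multipliers generated by their penalty method.

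In this paper, it is asked which *domains* guarantee multipliers in that model case. The constraint operator has a nonclosed range on every domain of dimension at least two, so the usual criteria cannot tell domains apart. Nevertheless, there is a simple answer: a bounded Lipschitz domain admits multipliers for all directions and all targets precisely if it is convex. The same alternative governs the regularity of optimal controls. In contrast to standard elliptic problems, even a smooth nonconvex boundary destroys $H^2$-regularity, and it does so in the interior.

Functions with a vanishing directional derivative also appear in limits of thin domains and of strongly anisotropic diffusion. For special classes of domains, Prizzi and Rybakowski [2001] and Elsken and Prizzi [2002] describe the limit as a system of equations coupled by balance conditions. This picture motivates Section 5, where no such decomposition is available. Degond et al. [2012] use multipliers for the same constraint under hypotheses which they verify when the field crosses smooth boundary pieces uniformly transversally. A smooth convex domain never has this property for a constant field. The closest positive result seems to be the residual estimate in [Hu, 2026, Lemma 6.1]. It concerns functions which are constant on the hyperplanes perpendicular to a diameter of a convex domain, and its constant grows exponentially with $d$. By duality, it yields multipliers if $d=2$ and $\vec{\mathbf b}$ is perpendicular to a diameter. Proposition 4.2 below covers any subspace of directions, with a constant independent of $d$. No earlier converse is known to the author.

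Two known tools are used. The first is the Bochner–Reilly identity with a concave weight, a device familiar from the $\bar\partial$-Neumann problem, see Boas and Straube [1999]. Real versions can be found in Nguyen [2014] and Qiu and Xia [2015]. The second is the $L^2$-theory of layer potentials on Lipschitz graphs.

The problem and the main result are stated in Section 2, and preliminaries are collected in Section 3. Convex domains are treated in Section 4 and nonconvex ones in Section 5. In Section 6, the consequences for the penalty method are derived.

## 2 Problem statement

For a constant unit vector $\vec{\mathbf b}\in\mathbb R^d$ and a target $\mathbf y_{\rm d}\in L^2(\Omega)$, consider

$$
\begin{aligned}
\tfrac12\|y-\mathbf y_{\rm d}\|_{L^2(\Omega)}^2+\tfrac\lambda2\|u\|_{H^1(\Omega)}^2&\to\min_{y,u\in H^1(\Omega)}\\
-\nabla\cdot(\mathbf C\nabla y)+\mathbf a y&=u&&\text{on }\Omega\\
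\vec{\mathbf n}\cdot(\mathbf C\nabla y)+\mathbf d y&=0&&\text{on }\Gamma\\
\vec{\mathbf b}\cdot\nabla u&=0&&\text{on }\Omega .
\end{aligned}\tag{P}
$$

The state equation is understood weakly. The remaining data are fixed throughout.

**Assumption 2.1.** *The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded, connected Lipschitz domain with boundary $\Gamma$, and $\lambda>0$. The matrix function $\mathbf C\in L^\infty(\Omega;\mathbb R^{d\times d})$ is symmetric and uniformly elliptic. The functions $\mathbf a\in L^\infty(\Omega)$ and $\mathbf d\in L^\infty(\Gamma)$ are nonnegative and not both zero.*

The solution operator $\mathrm S\colon L^2(\Omega)\to L^2(\Omega)$ of the state equation is then bounded, self-adjoint, and injective. Problem (P) has a unique optimal control $\bar u$, with adjoint state $p:=\mathrm S(\mathrm S\bar u-\mathbf y_{\rm d})$. The KKT conditions from [Deng et al., 2018, Corollary 4.9] hold at the minimizer if and only if there is a *multiplier* $\varphi\in L^2(\Omega)$ with

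$$
\forall v\in H^1(\Omega)\colon\quad \lambda(\bar u,v)_{H^1(\Omega)}+(p,v)_{L^2(\Omega)}+(\varphi,\vec{\mathbf b}\cdot\nabla v)_{L^2(\Omega)}=0.\tag{1}
$$

**Theorem 2.2.** *Under Assumption 2.1, the following statements about (P) are equivalent.*

1. *$\Omega$ is convex.*
2. *For every $\vec{\mathbf b}$ and every target, a multiplier exists.*
3. *For every $\vec{\mathbf b}$ and every target, $\bar u\in H^2(\Omega)$.*
4. *For almost every $\vec{\mathbf b}$, a multiplier exists for a dense set of targets.*
5. *For almost every $\vec{\mathbf b}$, $\bar u\in H^2_{\rm loc}(\Omega)$ holds for a dense set of targets.*

The proof is completed at the end of Section 5.

## 3 Notation and preliminary results

### 3.1 Basic notation

Norms and inner products without subscript refer to $L^2(\Omega)$, and matrices carry the Frobenius norm. Set $n:=d-1$. Once $\vec{\mathbf b}$ is fixed, points are written as $x=(t,z)$ with $t=\vec{\mathbf b}\cdot x$ and $z=\pi(x)$, where $\pi$ is the orthogonal projection onto $\vec{\mathbf b}^\perp\cong\mathbb R^n$. A *chord* is a connected component of the intersection of $\Omega$ with a line parallel to $\vec{\mathbf b}$. Open balls in $\mathbb R^n$ are denoted by $B_\rho(z)$ and Hausdorff measures by $\mathcal H^k$.

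### 3.2 The reduced problem

The feasible controls form the closed subspace $N:=\{u\in H^1(\Omega)\mid\partial_tu=0\}$. For $f\in L^2(\Omega)$, define $\mathrm Rf\in N$ by

$$
\forall v\in N\colon\quad(\mathrm Rf,v)_{H^1(\Omega)}=(f,v).\tag{2}
$$

A control $u$ is optimal for (P) if and only if $u=-\lambda^{-1}\mathrm R\mathrm S(\mathrm Su-\mathbf y_{\rm d})$. In particular, $\bar u=-\lambda^{-1}\mathrm Rp$.

**Lemma 3.1.**

*(a) The range of $\partial_t\colon H^1(\Omega)\to L^2(\Omega)$ is dense but not closed. In particular, there is at most one multiplier.*

*(b) If a multiplier exists, then $\bar u\in H^2_{\rm loc}(\Omega)$.*

*(c) The bounded linear map $\mathbf y_{\rm d}\mapsto p$ has a dense range in $L^2(\Omega)$.*

*Proof.* Let $I\times B\subset\Omega$ be the product of an open interval and a ball, and choose $\chi\in C_0^\infty(I)$ with integral one.

(a) The range contains all polynomials. For $u\in H^1(\Omega)$, the function $\int_I\chi\,\partial_tu\,dt=-\int_I\chi'u\,dt$ belongs to $H^1(B)$. Hence, the range contains no function of $z$ alone which jumps across a hyperplane through $B$.

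(b) On $I\times B$, one has $\bar u=U(z)$. Testing (1) with $\chi(t)\psi(z)$, $\psi\in C_0^\infty(B)$, gives
$$\lambda(\Delta U-U)=\int_I(p\chi+\varphi\chi')\,dt\in L^2(B).$$
Thus, $U\in H^2_{\rm loc}(B)$.

(c) Given $e\in L^2(\Omega)$, set $u:=-\lambda^{-1}\mathrm R\mathrm Se$ and $\mathbf y_{\rm d}:=\mathrm Su-e$. Then $u$ is optimal and $p=\mathrm Se$. The range of the injective, self-adjoint operator $\mathrm S$ is dense. □

### 3.3 Lipschitz graphs

A *Lipschitz graph* in $\mathbb R^n$ is a set $\Sigma=\{\xi=\Psi(\zeta)\}$, where $(\zeta,\xi)\in\mathbb R^{n-1}\times\mathbb R$ are affine coordinates and $\Psi$ is Lipschitz. For $n=1$, this is a point. Let $K(z):=c_nz/|z|^n$ be the gradient of the fundamental solution of $\Delta$ in $\mathbb R^n$. For compactly supported $F\in L^2(\Sigma;\mathbb R^n)$ and an absolutely continuous measure $\mu$ on $\mathbb R^n$, set

$$
\mathrm K_\Sigma F(z):=\int_\Sigma K(z-z')\cdot F(z')\,d\mathcal H^{n-1}(z'),\qquad[\mu]:=\sup_{z,\rho}\frac{\mu(B_\rho(z))}{\rho^{n-1}}.
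$$

**Lemma 3.2.** *With $C$ depending only on $n$, the coordinates, and a bound for the Lipschitz constant of $\Psi$,*

$$
\mathcal H^{n-1}(\Sigma\cap B_\rho(z))\le C\rho^{n-1},\qquad\|V\|_{L^2(\Sigma)}\le C\|V\|_{H^1(\mathbb R^n)},\qquad\|\mathrm K_\Sigma F\|_{L^2(\mu)}\le C[\mu]^{1/2}\|F\|_{L^2(\Sigma)}.
$$

*Proof.* The first two estimates are standard, and the third is trivial for $n=1$. Let $n\ge2$, and note that $\Sigma$ is also a Lipschitz graph in suitable orthonormal coordinates. On either side of $\Sigma$, the nontangential maximal function $M$ of $\mathrm K_\Sigma F$ satisfies $\|M\|_{L^2(\Sigma)}\le C\|F\|_{L^2(\Sigma)}$, see Coifman et al. [1982] and [Verchota, 1984, Section 1]. After flattening $\Sigma$, Carleson's inequality [Stein, 1993, Section II.2] gives $\|\mathrm K_\Sigma F\|^2_{L^2(\mu)}\le C[\mu]\|M\|^2_{L^2(\Sigma)}$. □

Near each boundary point, $\Omega$ coincides with the strict epigraph of a globally Lipschitz function. The vertical direction of such a chart can be tilted slightly, so it may be assumed not to be parallel to $\vec{\mathbf b}$. Then there are affine coordinates $(s,\zeta,\xi)\in\mathbb R\times\mathbb R^{n-1}\times\mathbb R$ whose first basis vector is $\vec{\mathbf b}$ and whose last one is the vertical unit vector. They are called *adapted*. In these coordinates, the epigraph is $\{\xi>\phi(s,\zeta)\}$ with $\phi$ Lipschitz, and $(\zeta,\xi)$ are affine coordinates for $z$.

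## 4 Convex domains

In this section, $\Omega$ is convex. Several directions can be treated at once. Let $Q$ be an orthogonal projector on $\mathbb R^d$ such that $Q\Omega$ lies in a closed ball of diameter $W$. For $Q=\vec{\mathbf b}\,\vec{\mathbf b}^\top$, one can take the width $W_{\vec{\mathbf b}}:=\sup_\Omega t-\inf_\Omega t$.

The first estimate in the next lemma is classical, see [Grisvard, 1985, Chapter 3]. The second one is the source of the multiplier.

**Lemma 4.1.** *For $f\in L^2(\Omega)$, the weak solution of $-\Delta u+u=f$ on $\Omega$, $\vec{\mathbf n}\cdot\nabla u=0$ on $\Gamma$, satisfies*

$$
\|D^2u\|\le\|f\|,\qquad\|Q\nabla u\|\le W\|f\|.
$$

*Proof.* First, let $\Omega$ and $f$ be smooth. Then $u\in C^\infty(\overline\Omega)$ and $\|f\|^2=\|\Delta u\|^2+2\|\nabla u\|^2+\|u\|^2$, so $\|\Delta u\|\le\|f\|$.

The field $Y:=\Delta u\,\nabla u-D^2u\,\nabla u$ has divergence $(\Delta u)^2-|D^2u|^2$. Differentiating the boundary condition along the tangent vector $\nabla u$ shows that $Y\cdot\vec{\mathbf n}=\nabla u^\top(D\vec{\mathbf n})\nabla u$, which is nonnegative by convexity. For smooth $\chi\ge0$, add the relations

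$$
0\le\int_\Omega\nabla\cdot(\chi Y)\,dx,\qquad0=\int_\Omega\nabla\cdot\big((\nabla\chi\cdot\nabla u)\nabla u\big)\,dx .
$$

The terms $\nabla\chi^\top D^2u\,\nabla u$ cancel, which leaves

$$
\int_\Omega\chi|D^2u|^2dx\le\int_\Omega\Big(\chi(\Delta u)^2+2(\nabla\chi\cdot\nabla u)\Delta u+\nabla u^\top D^2\chi\,\nabla u\Big)dx .
$$

The choice $\chi=1$ gives the first estimate. After a translation, $|Qx|\le W/2$ holds on $\Omega$, and $\chi:=W^2/4-|Qx|^2$ gives

$$
\begin{aligned}
2\|Q\nabla u\|^2&\le\int_\Omega\Big(\big(\tfrac{W^2}4-|Qx|^2\big)(\Delta u)^2+4|Qx|\,|Q\nabla u|\,|\Delta u|\Big)dx\\
&\le\int_\Omega\big(\tfrac{W^2}4+3|Qx|^2\big)(\Delta u)^2dx+\|Q\nabla u\|^2 .
\end{aligned}
$$

Hence, $\|Q\nabla u\|\le W\|\Delta u\|\le W\|f\|$.

For general $\Omega$ and $f\in C_0^\infty(\Omega)$, choose smooth convex domains $\Omega_j\supset\Omega$ converging to $\Omega$ in the Hausdorff distance. The corresponding solutions satisfy $\|u_j\|_{H^1(\Omega_j)}\le\|f\|$ and both estimates, with constants $W_j\to W$. Since $|\Omega_j\setminus\Omega|\to0$, testing with functions from $C^\infty(\mathbb R^d)$ identifies every weak $H^2(\Omega)$-limit of $u_j|_\Omega$ with $u$. The claim follows by lower semicontinuity and the density of $C_0^\infty(\Omega)$ in $L^2(\Omega)$. □

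**Proposition 4.2.** *For each $f\in L^2(\Omega)$, there are $u\in H^2(\Omega)$ and $\Phi\in L^2(\Omega;\mathbb R^d)$ with $Q\nabla u=0$, $\|D^2u\|\le\|f\|$, $\|\Phi\|\le W\|f\|$, and*

$$
\forall v\in H^1(\Omega)\colon\quad(u,v)_{H^1(\Omega)}+(\Phi,Q\nabla v)=(f,v).
$$

*Proof.* For $\gamma>0$, let $u_\gamma\in H^1(\Omega)$ solve

$$
\forall v\in H^1(\Omega)\colon\quad(u_\gamma,v)_{H^1(\Omega)}+\gamma(Q\nabla u_\gamma,Q\nabla v)=(f,v).
$$

Then $\|u_\gamma\|_{H^1(\Omega)}\le\|f\|$. Set $\varepsilon:=(1+\gamma)^{-1/2}$ and $L:=\varepsilon Q+(\mathrm{Id}-Q)$. The function $u_\gamma\circ L^{-1}$ solves the Neumann problem of Lemma 4.1 with source $f\circ L^{-1}$ on the convex domain $L\Omega$, for which $W$ can be replaced by $\varepsilon W$. Transforming back gives

$$
\|D^2u_\gamma\|\le\|f\|,\qquad\varepsilon^{-1}\|Q\nabla u_\gamma\|\le\varepsilon W\|f\|.
$$

Thus, $\|\gamma Q\nabla u_\gamma\|\le W\|f\|$. As $\gamma\to\infty$, any weak accumulation point of $(u_\gamma,\gamma Q\nabla u_\gamma)$ in $H^2(\Omega)\times L^2(\Omega;\mathbb R^d)$ has the required properties. □

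**Theorem 4.3.** *Let $\Omega$ be convex. For every unit vector $\vec{\mathbf b}$ and every target, (P) has a unique multiplier $\varphi$, and*

$$
\|\varphi\|\le W_{\vec{\mathbf b}}\,\|p\|,\qquad\|D^2\bar u\|\le\lambda^{-1}\|p\|.
$$

*Proof.* Apply Proposition 4.2 with $Q=\vec{\mathbf b}\,\vec{\mathbf b}^\top$ and $f=-p/\lambda$. Testing with $v\in N$ shows $u=\mathrm Rf=\bar u$. Hence, $\varphi:=\lambda\,\vec{\mathbf b}\cdot\Phi$ satisfies (1). Uniqueness follows from Lemma 3.1(a). □

**Example 4.4.** Let $\Omega=(0,W)\times D$, where $D$ need not be convex, and let $\vec{\mathbf b}$ be the first unit vector. Denote the mean value in $t$ by $\langle\cdot\rangle$. For $v\in H^1(\Omega)$,

$$
\lambda(\bar u,v)_{H^1(\Omega)}=\lambda(\bar u,\langle v\rangle)_{H^1(\Omega)}=-(\langle p\rangle,v).
$$

Therefore, $\varphi(t,z):=\int_0^t(p-\langle p\rangle)(s,z)\,ds$ is a multiplier. This proves the converse of [Deng et al., 2018, Corollary 5.2], which was doubted there. It also shows that a single direction cannot detect convexity.

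For $\mathbf C=\mathrm{Id}$, $\mathbf a=1$, $\mathbf d=0$, the function $p=\cos(\pi t/W)$ occurs as an adjoint state and gives $\|\varphi\|=W\|p\|/\pi$. Thus, the multiplier bound in Theorem 4.3 is optimal up to a factor of at most $\pi$.

**Remark 4.5.** On convex domains, multipliers also exist for the constraint $\vec{\mathbf b}\cdot\nabla u=\mathbf g$ if some feasible $u_0\in H^2(\Omega)$ has a vanishing normal derivative. Indeed, Proposition 4.2 applies to $\bar u-u_0=\mathrm R(-p/\lambda+\Delta u_0-u_0)$.

Smoothness of $\mathbf g$ alone is not enough. On $(0,1)^2$, the constraint $\partial_{x_1}u=x_2$ forces $\bar u=x_1x_2+U(x_2)$. For $v_j:=(x_1-\frac12)x_2^j$ and any $\varphi\in L^2(\Omega)$, the left-hand side of (1) tends to $\lambda/12$. Hence, no target admits a multiplier.

## 5 Nonconvex domains

In this section, $\Omega$ is not convex. The argument starts from a place where one chord splits into two. If a control is locally in $H^2$, it solves a scalar equation along the left family of chords, with no contribution from the right family. Testing this equation with a solution of its adjoint yields a nontrivial linear condition on $p$. The main difficulty is that the drift in this equation is merely integrable when $\Gamma$ is Lipschitz.

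### 5.1 Splitting chords

**Lemma 5.1.** *There is a nonempty open subset $\mathcal O$ of the unit sphere with the following property. For almost every $\vec{\mathbf b}\in\mathcal O$, there are a Lipschitz graph $\{\xi=\Psi(\zeta)\}\subset\mathbb R^n$, a ball $B$ centered at a point $z_0$ of this graph, and open intervals $I_-$, $I_+$ such that:*

*(i) $I_\pm\times B\subset\Omega$, and for $z=(\zeta,\xi)\in B$, the sets $I_-\times\{z\}$ and $I_+\times\{z\}$ lie in the same chord if and only if $\xi>\Psi(\zeta)$;*

*(ii) the set $\{t\mid(t,z_0)\in\Gamma\}$ has measure zero.*

*Proof.* Each boundary point has a chart $Z=B'\times(-4a,4a)$, with $B'$ a ball, in which $\Omega=\{x_d>\phi_0(x')\}$ and $|\phi_0|<a$. By Tietze's theorem, a closed, connected, locally convex set is convex, see [Valentine, 1964, Part IV]. Since $\Omega$ is the interior of its closure, $\phi_0$ is nonconvex on $B'$ for some chart. Hence, there are $P_\pm\in\Omega\cap Z$, with heights in $(-a,a)$, such that the segment $[P_-,P_+]$ contains a point strictly below the graph. These conditions are open, so the directions of all such segments form a nonempty open set $\mathcal O$. None of these directions is vertical.

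By Fubini's theorem, almost every $\vec{\mathbf b}\in\mathcal O$ satisfies

$$
\mathcal H^n(\{x\in\Gamma\mid\vec{\mathbf n}(x)\cdot\vec{\mathbf b}=0\})=0.\tag{3}
$$

Fix such a direction and adapted coordinates in which $P_-=(0,0,0)$ and $P_+=(l,0,0)$. The function $\Psi(\zeta):=\max_{0\le s\le l}\phi(s,\zeta)$ is Lipschitz, and

$$
\max\{\phi(0,0),\phi(l,0)\}<0<\Psi(0)<2a .
$$

Therefore, for $(\zeta,\xi)$ near $(0,\Psi(0))$, the segment $[0,l]\times\{(\zeta,\xi)\}$ lies in $Z$ and has its endpoints in $\Omega$. It lies in $\Omega$ if and only if $\xi>\Psi(\zeta)$.

The Lipschitz hypersurface $\{(s,\zeta,\Psi(\zeta))\}$ has normals perpendicular to $\vec{\mathbf b}$. Two Lipschitz hypersurfaces have the same tangent plane at $\mathcal H^n$-almost every common point. By (3), this hypersurface meets $\Gamma$ in an $\mathcal H^n$-null set. Fubini's theorem provides $z_0=(\zeta_0,\Psi(\zeta_0))$, arbitrarily close to $(0,\Psi(0))$, which satisfies (ii). Choose small intervals $I_\pm$ around the $t$-coordinates of the endpoints of the segment over $z_0$. Then (i) holds for sufficiently small $B$. □

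From now on, such a direction and these objects are fixed. For $z\in B$, let $(\alpha(z),\beta(z))\times\{z\}$ be the chord containing $I_-\times\{z\}$. The union $\Omega_-$ of these chords is open, and their length $w:=\beta-\alpha$ satisfies $|I_-|\le w\le\operatorname{diam}\Omega$. On $\Omega_-$, every $u\in N$ coincides with a function $U(z)$, and

$$
\|U\|_{H^1(B)}\le|I_-|^{-1/2}\|u\|_{H^1(\Omega)}.\tag{4}
$$

### 5.2 An equation along the chords

The function $w$ has jumps. Below, $\nabla w$ always denotes its pointwise gradient, which does not see them.

**Lemma 5.2.** *The function $w$ is differentiable almost everywhere, and $G:=\nabla w/w$ satisfies*

$$
\int_A|G|\,dz\le C\,\mathcal H^n(\Gamma\cap\pi^{-1}(A))\tag{5}
$$

*for all Borel sets $A\subset B$. If $f\in L^2(\Omega)$ and $u:=\mathrm Rf\in H^2_{\rm loc}(\Omega)$, then $U\in H^2_{\rm loc}(B)$ and*

$$
-\Delta U-G\cdot\nabla U+U=\frac1w\int_\alpha^\beta f\,dt\qquad\text{a.e. on }B.\tag{6}
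$$

*Proof. Step 1: Geometry of a typical chord.* The tangential Jacobian of $\pi$ on $\Gamma$ is $|\vec{\mathbf n}\cdot\vec{\mathbf b}|$. By Rademacher's theorem and the area formula, for almost every $z_1\in B$, the boundary has tangent planes of the form $\{t=\ell_\pm(z)\}$ at both endpoints $q_\pm$ of the chord over $z_1$. Fix such a point.

The line over $z_1$ leaves $\overline\Omega$ at $q_\pm$. Choose $t_0<\alpha(z_1)$ and $t_1>\beta(z_1)$ such that $[t_0,t_1]\times\{z_1\}$ meets $\overline\Omega$ only in $[q_-,q_+]$. As $\rho\to0$, the points of $\Gamma$ in the cylinder $[t_0,t_1]\times B_\rho(z_1)$ approach $\{q_-,q_+\}$. Hence, they lie in the two layers

$$
|t-\ell_\pm(z)|\le\omega(\rho),
$$

where $\omega$ is positive and nondecreasing with $\omega(\rho)=o(\rho)$. Removing these layers from the cylinder leaves three convex sets which do not meet $\Gamma$. The middle one lies in $\Omega_-$, and the outer ones lie outside $\overline\Omega$.

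With $\ell:=\ell_+-\ell_-$, it follows that $|w-\ell|\le2\omega(\rho)$ on $B_\rho(z_1)$. Thus, $w$ is differentiable at $z_1$, and

$$
|\nabla w(z_1)|\le|\vec{\mathbf n}(q_-)\cdot\vec{\mathbf b}|^{-1}+|\vec{\mathbf n}(q_+)\cdot\vec{\mathbf b}|^{-1}.
$$

The area formula now gives (5).

*Step 2: Other chords are negligible.* Let $u=\mathrm Rf\in H^2_{\rm loc}(\Omega)$, so that $U\in H^2_{\rm loc}(B)$. Assume in addition that $z_1$ is a Lebesgue point of $\nabla U$, $|\nabla U|^2$, $\Delta U$, $\int_\alpha^\beta(f-u)\,dt$, and $\int 1_\Omega|f-u|^2dt$. Constants may depend on $z_1$ and $f$. Set

$$
Z_\rho:=\Omega\cap\big((t_0,t_1)\times B_\rho(z_1)\big),\qquad D_\rho:=Z_\rho\setminus\Omega_- .
$$

The set $D_\rho$ consists of short chords inside the two layers. Hence,

$$
|D_\rho|+\int_{D_\rho}|\nabla U|^2dx=o(\rho^{n+1}),\qquad\int_{D_\rho}|f-u|^2dx=O(\rho^n).\tag{7}
$$

The function $\hat u:=u-U$ vanishes on $\Omega_-$. Put $E(\rho):=\int_{Z_\rho}|\nabla\hat u|^2dx$. Choose $\eta\in C_0^\infty(B_{2\rho}(z_1))$ with $0\le\eta\le1$, $\eta=1$ on $B_\rho(z_1)$, and $|\nabla\eta|\le C/\rho$. Since the ends of the cylinder lie outside $\overline\Omega$, the function $1_{Z_{2\rho}}\eta^2\hat u$ belongs to $N$. Inserting it into (2) and using Young's inequality gives

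$$
E(\rho)\le C\int_{D_{2\rho}}\big(|\nabla U|^2+\rho^2|f-u|^2+\rho^{-2}\hat u^2\big)dx .
$$

Move a point of $D_{2\rho}$ near $q_\pm$ upwards in a Lipschitz chart at $q_\pm$. This direction points inwards and is transversal to the tangent plane. For a suitable constant $C$ and small $\rho$, a displacement of length $C\omega(3\rho)$ therefore stays in $Z_{3\rho}$ and ends in the middle set from Step 1, where $\hat u=0$. Integration along these segments yields

$$
\int_{D_{2\rho}}\hat u^2dx\le C\omega(3\rho)^2E(3\rho).
$$

Consequently, $E(\rho)\le C\rho^{n+1}+o(1)E(3\rho)$. For small $\rho$, the quotient $e(\rho):=\rho^{-n-1}E(\rho)$ thus satisfies $e(\rho)\le C+\frac12e(3\rho)$, and iteration shows that it is bounded. Together with (7) and the Cauchy–Schwarz inequality, this gives

$$
\int_{D_\rho}|\nabla u|\,dx=o(\rho^{n+1}),\qquad\int_{D_\rho}|f-u|\,dx=o(\rho^n).\tag{8}
$$

*Step 3: The equation.* Let $\psi\in C_0^\infty(B_1(0))$ have integral one, and set $\psi_\rho(z):=\rho^{-n}\psi((z-z_1)/\rho)$. Test (2) with $1_{Z_\rho}\psi_\rho\in N$. By (8),

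$$
\int_Bw\,\nabla U\cdot\nabla\psi_\rho\,dz=\int_B\psi_\rho\int_\alpha^\beta(f-u)\,dt\,dz+o(1).
$$

Replacing $w$ by $\ell$ changes the left-hand side by $O(\omega(\rho)/\rho)$. After integration by parts, it becomes $-\int_B(\ell\Delta U+\nabla\ell\cdot\nabla U)\psi_\rho\,dz$. Letting $\rho\to0$ proves (6) at $z_1$. □

### 5.3 A linear obstruction

Next, the adjoint of $\Delta+G\cdot\nabla$ is solved on small balls $B_r:=B_r(z_0)$. The idea is to spread $|G|\,dz$ over a family of Lipschitz graphs whose parameter set has small measure.

**Lemma 5.3.** *There are a constant $C$ and numbers $\varepsilon_r$, with $\varepsilon_r\to0$ as $r\to0$, such that for each small $r>0$, some $m\in L^2(B_r)$ has the following properties.*

*(a) The functional $V\mapsto\int_{B_r}m\,G\cdot V\,dz$ is well-defined and bounded on $H_0^1(B_r;\mathbb R^n)$.*

*(b) $\int_{B_r}m(\Delta V+G\cdot\nabla V)\,dz=0$ holds for all $V\in H_0^2(B_r)$.*

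*(c) $\int|m-1|^2d\mu\le C[\mu]\,\varepsilon_r^2\,r^{n-1}$ holds for all absolutely continuous measures $\mu$ on $B_r$ with $[\mu]<\infty$.*

*Proof.* All constants in this proof are independent of $r$. Cover $\Gamma$ by finitely many compact sets $\Gamma_j\subset\Gamma$, each contained in a graph $\{\xi=\phi_j(s,\zeta)\}$ in its own adapted coordinates. For fixed $s$, the slice of this graph projects onto the Lipschitz graph $\Sigma_{j,s}:=\{\xi=\phi_j(s,\zeta)\}\subset\mathbb R^n$. Lemma 3.2 applies uniformly to these graphs.

Let $J_{j,r}$ be the compact set of $s$-coordinates of the points in $\Gamma_j\cap\pi^{-1}(\overline{B_r})$. As $r\to0$, it decreases to the set of $s$-coordinates of $\Gamma_j\cap\pi^{-1}(z_0)$, which is null by Lemma 5.1(ii). Hence, $\varepsilon_r:=\sum_j|J_{j,r}|\to0$. On $\Gamma_j$, one has $d\mathcal H^n\le C\,ds\,d\zeta$. Therefore, (5) implies

$$
\nu:=1_{B_r}|G|\,dz\le C\Lambda,\qquad\Lambda:=\sum_j\int_{J_{j,r}}\mathcal H^{n-1}|_{\Sigma_{j,s}}\,ds .
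$$

The first two estimates of Lemma 3.2 give

$$
[\nu]\le C\varepsilon_r,\qquad\|V\|_{L^2(\nu)}\le C\|V\|_{H^1(\mathbb R^n)}.\tag{9}
$$

Write $1_{B_r}G\,dz=\theta\Lambda$ with a Borel vector field $\theta$ which vanishes outside $B_r$ and satisfies $|\theta|\le C$. Then $\nu=|\theta|\Lambda$. For $F\in L^2(\nu)$, the function $GF$ is integrable on $B_r$. By Fubini's theorem, for almost every $z$,

$$
\mathrm TF(z):=\int_{B_r}K(z-z')\cdot G(z')F(z')\,dz'=\sum_j\int_{J_{j,r}}\mathrm K_{\Sigma_{j,s}}(\theta F)(z)\,ds .
$$

Lemma 3.2 and the inequalities of Minkowski and Cauchy–Schwarz yield

$$
\|\mathrm TF\|_{L^2(\mu)}\le C([\mu]\varepsilon_r)^{1/2}\|\theta F\|_{L^2(\Lambda)}\le C([\mu]\varepsilon_r)^{1/2}\|F\|_{L^2(\nu)}.\tag{10}
$$

Taking $\mu=\nu$ shows that $\mathrm T$ has norm at most $C\varepsilon_r\le\frac12$ on $L^2(\nu)$ for small $r$. Thus, $F=1+\mathrm TF$ has a solution in $L^2(\nu)$ with

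$$
\|F\|^2_{L^2(\nu)}\le4\nu(B_r)\le C\varepsilon_rr^{n-1}.
$$

Define $m:=1+\mathrm TF$ almost everywhere on $B_r$. Then (10) gives (c), and the choice $\mu=1_{B_r}dz$ shows $m\in L^2(B_r)$. Since $m=F$ holds $\nu$-almost everywhere, (a) follows from (9).

For $V\in C_0^\infty(B_r)$, one has $\int K(z-z')\Delta V(z)\,dz=-\nabla V(z')$. Hence, $\int m\Delta V\,dz=-\int m\,G\cdot\nabla V\,dz$. By (a) and density, (b) follows. □

**Proposition 5.4.** *There is $h\in L^2(\Omega)\setminus\{0\}$ such that $(h,f)=0$ holds for all $f\in L^2(\Omega)$ with $\mathrm Rf\in H^2_{\rm loc}(\Omega)$.*

*Proof.* Let $r$ be small and take $m$ from Lemma 5.3. Choose $\eta\in C_0^\infty(B_r)$ with $\eta=1$ on $B_{r/2}$. Define

$$
h_1:=1_{\Omega_-}\frac{\eta m}{w}\in L^2(\Omega),\qquad\mathcal L(u):=\int_{B_r}m\big(2\nabla\eta\cdot\nabla U+(\eta+\Delta\eta+G\cdot\nabla\eta)U\big)dz .
$$

By (4) and Lemma 5.3(a), $\mathcal L$ is a bounded functional on $N$. Let $h_0\in N$ be its Riesz representative.

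Suppose that $u=\mathrm Rf\in H^2_{\rm loc}(\Omega)$. Equation (6), Lemma 5.3(b) with $V=\eta U$, and (2) give

$$
(h_1,f)=\int_{B_r}\eta m\,(U-\Delta U-G\cdot\nabla U)\,dz=\mathcal L(u)=(u,h_0)_{H^1(\Omega)}=(f,h_0).
$$

Thus, $h:=h_1-h_0$ is orthogonal to $f$. To see that $h\ne0$, it suffices to show $h_1\notin H^1(\Omega)$ for small $r$.

By Lemma 5.1(i), the restriction of $h_1$ to $I_+\times B$ is the function

$$
H(z)=1_{\{\xi>\Psi(\zeta)\}}\,\frac{\eta m}{w}.
$$

If $h_1\in H^1(\Omega)$, then $H\in H^1(\mathbb R^n)$, and $H$ vanishes below the graph of $\Psi$. For $\delta>0$, let $\mu_\delta$ be $\delta^{-1}$ times the Lebesgue measure on $B_{r/2}\cap\{0<\xi-\Psi(\zeta)<\delta\}$. Integration in $\xi$ shows

$$
\int m^2d\mu_\delta\le C\int H^2d\mu_\delta\le C\delta\|\nabla H\|^2_{L^2(\mathbb R^n)}\to0\qquad(\delta\to0).
$$

Moreover, $[\mu_\delta]\le C$, and since $z_0$ lies on the graph, $\mu_\delta(B_r)\ge cr^{n-1}$ holds for small $\delta$. Here, $c>0$ and $C$ do not depend on $r$ or $\delta$. Lemma 5.3(c) now gives

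$$
cr^{n-1}\le\limsup_{\delta\to0}\,2\int\big(m^2+|m-1|^2\big)d\mu_\delta\le C\varepsilon_r^2r^{n-1}.
$$

This is impossible for small $r$. □

**Theorem 5.5.** *Let $\Omega$ be nonconvex. There is a nonempty open set of directions such that, for almost every $\vec{\mathbf b}$ in this set, the following holds for all targets outside a closed hyperplane of $L^2(\Omega)$ depending on $\vec{\mathbf b}$: the optimal control of (P) is not in $H^2_{\rm loc}(\Omega)$, and no multiplier exists.*

*Proof.* Take $\vec{\mathbf b}$ from Lemma 5.1 and $h$ from Proposition 5.4. By Lemma 3.1(c), the bounded linear functional $\mathbf y_{\rm d}\mapsto(h,p)$ is not zero. Outside its kernel, $\bar u=-\lambda^{-1}\mathrm Rp$ does not belong to $H^2_{\rm loc}(\Omega)$. By Lemma 3.1(b), there is no multiplier. □

*Proof of Theorem 2.2.* By Theorem 4.3, statement 1 implies statements 2 and 3. The implications 2⇒4 and 3⇒5 are trivial, and 4⇒5 is Lemma 3.1(b). Finally, 5⇒1 follows from Theorem 5.5. □

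**Remark 5.6.** The Lipschitz assumption cannot be weakened to the cone condition used by Deng et al. [2018]. A punctured disc satisfies that condition and is not convex, but it has the same space $H^1$ as the disc, so multipliers always exist on it.

## 6 Consequences for the penalty method

Let $0<\gamma_k\to\infty$. Denote by $u_k$ the optimal control when the gradient constraint in (P) is replaced by the penalty term $\frac{\gamma_k}2\|\vec{\mathbf b}\cdot\nabla u\|^2$, and set $\varphi_k:=\gamma_k\vec{\mathbf b}\cdot\nabla u_k$. The boundedness of this sequence, which was left open in [Deng et al., 2018, Remark 6.4], now follows or fails by standard penalty arguments.

**Corollary 6.1.** *If $\Omega$ is convex, then $\|\varphi_k\|\le W_{\vec{\mathbf b}}\|p\|$ and $\varphi_k\to\varphi$ in $L^2(\Omega)$. Moreover,*

$$
\|u_k-\bar u\|_{H^1(\Omega)}=o(\gamma_k^{-1/2}),\qquad\|u_k-\bar u\|=O(\gamma_k^{-1}).
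$$

*If $\Omega$ is not convex, then $\|\varphi_k\|\to\infty$ for the directions and targets described in Theorem 5.5.*

*Proof.* With $\mathfrak a(u,v):=\lambda(u,v)_{H^1(\Omega)}+(\mathrm Su,\mathrm Sv)$, one has

$$
\forall v\in H^1(\Omega)\colon\quad\mathfrak a(u_k,v)+(\varphi_k,\partial_tv)=(\mathbf y_{\rm d},\mathrm Sv).\tag{11}
$$

The sequence $\{u_k\}$ is bounded in $H^1(\Omega)$. If a subsequence of $\{\varphi_k\}$ converges weakly, then along a further subsequence, $u_k$ converges weakly to an element of $N$. By (11), this element is $\bar u$, and the limit of $\varphi_k$ is a multiplier. This proves the last assertion.

Let $\Omega$ be convex and set $e_k:=u_k-\bar u$. Subtracting (1) from (11) and testing with $\gamma_ke_k$ gives

$$
\gamma_k\,\mathfrak a(e_k,e_k)=(\varphi-\varphi_k,\varphi_k).
$$

Hence, $\|\varphi_k\|\le\|\varphi\|\le W_{\vec{\mathbf b}}\|p\|$. By uniqueness of the multiplier, $\varphi_k\rightharpoonup\varphi$, and the norm bound makes this convergence strong. The same identity then yields the $H^1$-rate.

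Finally, let $v_k\in N$ satisfy $\mathfrak a(v_k,v)=(e_k,v)$ for all $v\in N$. Then $\|v_k\|\le\|e_k\|/\lambda$ and $\lambda v_k=\mathrm R(e_k-\mathrm S^2v_k)$. Proposition 4.2 provides $\psi_k\in L^2(\Omega)$ with $\|\psi_k\|\le C\|e_k\|$ and

$$
\forall v\in H^1(\Omega)\colon\quad\mathfrak a(v_k,v)+(\psi_k,\partial_tv)=(e_k,v).
$$

Since $\mathfrak a(e_k,\cdot)$ vanishes on $N$, the choice $v=e_k$ gives $\|e_k\|^2=\gamma_k^{-1}(\psi_k,\varphi_k)\le C\gamma_k^{-1}\|e_k\|\,\|\varphi\|$. □
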